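# DeepSuM with Many Modalities: Minimax Excess Risk and a Threshold at $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep sufficient modality learning (DeepSuM) fits one encoder per modality. It rewards dependence on the response and penalizes non-normality and dependence between modalities. Its existing convergence theorem concerns a fixed number $K$ of modalities and gives no rate. We let $K$ grow with the sample size $n$. We add a correction to the empirical independence penalty and prove a non-asymptotic excess risk bound that allows the raw modalities to be dependent. For encoders of fixed architecture, the corrected estimator is consistent for $K$ up to $n^{2/3}$, apart from logarithmic factors. Once $K$ is of order $n^{2/3}$, no method is uniformly consistent. For scalar linear representations we determine the minimax rate, up to logarithmic factors, for every $K$.

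## 1 Introduction

Many data sets describe each subject through several sources, such as image slices, sensors or omics panels. When the sources are numerous, much of what they record is redundant, and a learning method has to decide from limited data what to keep from each. It is therefore natural to ask how many modalities a sample of a given size can support.

Gao, Huang, Li and Wang (2025) proposed DeepSuM for learning such representations. Its objective $F$ combines the distance covariance of each representation with the response, a divergence from the standard normal law, and the distance covariances between all pairs of representations. Their main convergence result, Theorem 2 of that paper, states that $E[F(\hat g)-F(g^*)]\to0$ for a Lipschitz target $g^*$. The number of modalities is fixed, and every network in the search class is assumed to have a density ratio bounded away from zero and infinity.

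More is known for a single modality. Huang et al. (2024) analyzed the same objective with $K=1$; see also the account by Jiao et al. (2026). Chen et al. (2024) and Ge, Wu and Huang (2026) obtained nonparametric rates for a different dependence criterion with a covariance penalty. These objectives have no cross-modal term. Ni and Huo (2024) gave uniform concentration bounds for one distance covariance over a class of transformations. Adding up an error of order $n^{-1/2}$ for each pair of modalities, however, requires $K=o(n^{1/4})$. Sums of many pairwise dependence measures are well understood in testing (Cai and Ma, 2013; Yao, Zhang and Shao, 2018), where the variables are given in advance. In DeepSuM they are chosen from the data to make the sum small. We know of no earlier result on the price of this choice as $K$ grows.

We make three contributions. First, we construct an upper confidence bound for the total cross-modal dependence that holds simultaneously for all encoders in the search class and for every data distribution. Second, we use it to define an estimator whose excess risk, with the exact Kullback–Leibler penalty, has an explicit bound in $n$ and $K$. This gives consistency for polynomially many modalities with Lipschitz or Hölder targets, and for nearly $n^{2/3}$ modalities with targets of fixed architecture. No density ratio condition is needed. Third, we prove lower bounds showing that the exponent $2/3$ cannot be improved by any method, even for linear targets.

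Several ideas are borrowed. The correction is a form of sample variance penalization (Maurer and Pontil, 2009). Its analysis uses Maurey's sampling method, as in Rudelson and Vershynin (2008), and the margin argument of Schapire et al. (1998). Noisy encoders are familiar from Kingma and Welling (2014). The lower bound combines a second moment calculation of the type used by Cai and Ma (2013) with the information bound of Russo and Zou (2016).

Section 2 describes the objective and the corrected algorithm. Section 3 states the upper and lower bounds, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Methodology

### 2.1 Notation

We observe $n$ independent copies of $(X,Y)$, where $X=(X^{(1)},\dots,X^{(K)})$, $X^{(k)}\in\mathbb R^{p_k}$, and $Y$ is a random vector. Put $L=\log n$. The Euclidean norm is $|\cdot|$ and a Hilbert space norm is $\|\cdot\|$. The Hilbert–Schmidt and operator norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm op}$. The standard normal law, in the dimension at hand, is $\gamma$. The letters $c,C$ denote positive constants that may change from line to line.

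For $z\in\mathbb R^d$, let $\varphi(z)$ be the function $\omega\mapsto e^{i\langle\omega,z\rangle}-1$. We regard it as an element of the real Hilbert space of functions $h\in L^2(\varpi)$ with $h(-\omega)=\overline{h(\omega)}$, where
$$\varpi(d\omega)=\frac{\Gamma((d+1)/2)}{\pi^{(d+1)/2}}\,\frac{d\omega}{|\omega|^{d+1}}.$$
Let $\mathcal V$ be the squared distance covariance. By Székely, Rizzo and Bakirov (2007) and Sejdinovic et al. (2013),
$$\langle\varphi(z),\varphi(z')\rangle=|z|+|z'|-|z-z'|,\qquad \mathcal V[Z,Y]=\|\mathrm{Cov}(\varphi(Z),\varphi(Y))\|_2^2. \tag{1}$$
In particular $\mathcal V[bZ,Y]=b\,\mathcal V[Z,Y]$ for $b>0$.

### 2.2 The DeepSuM Objective

An encoder $g=g_1\oplus\dots\oplus g_K$ maps $X^{(k)}$ to $Z_k\in\mathbb R^{d_k}$. Each $g_k$ may use its own independent noise. Let $D_k=\mathrm{KL}(\mathrm{law}(Z_k)\,\|\,\gamma)$. The DeepSuM objective with the Kullback–Leibler divergence is
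$$F(g)=-\sum_k\mathcal V[Z_k,Y]+\sum_k\lambda_kD_k+\sum_{k<l}\xi_{kl}\mathcal V[Z_k,Z_l],$$
where $0\le\lambda_k\le\lambda$ and $0\le\xi_{kl}\le\xi$. The divergence enters with a positive sign, as in the single-modality Lagrangian of Gao et al. (2025). We set $F=\infty$ if some $D_k$ is infinite. The three unweighted sums are denoted by
$$\mathcal U(g)=\sum_k\mathcal V[Z_k,Y],\qquad \mathcal D(g)=\sum_kD_k,\qquad \mathcal C(g)=\sum_{k<l}\mathcal V[Z_k,Z_l].$$

The target of Gao et al. is a deterministic encoder $g^*$ such that
$$Y\perp X\mid g^*(X),\qquad g^*(X)\sim N(0,I). \tag{2}$$
Both penalties vanish at $g^*$, so $F(g^*)=-\mathcal U(g^*)$. Like them, we call $F(\hat g)-F(g^*)$ the excess risk. It can be negative, because a small dilation of $g^*$ raises $\mathcal U$ at first order and $\mathcal D$ only at second order. We therefore bound its positive part from above, and call an estimator consistent if the mean of this positive part tends to zero. Our lower bounds hold for the signed mean.

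### 2.3 The Corrected DeepSuM Algorithm

Let $\mathbf G_k$ be a finite class of measurable maps with $|g_k|\le L$, for example clipped ReLU networks with finite-precision weights. Let $\mathbf G$ be the product of these classes, and fix
$$S\ge\max\{L,\ \log|\mathbf G_1|,\dots,\log|\mathbf G_K|\}.$$

To keep the divergence finite we add a little noise. For $0<\sigma\le1/2$ and $\rho=\sqrt{1-\sigma^2}$, let $g^\sigma$ be the encoder
$$Z_k=\rho\,g_k(X^{(k)})+\sigma\eta_k,$$
with independent standard normal $\eta_k$. We estimate the law $\mu_k$ of $Z_k$ by $\hat\mu_k=n^{-1}\sum_iN(\rho g_k(X_i^{(k)}),\sigma^2I)$, and put $\hat{\mathcal D}(g)=\sum_k\mathrm{KL}(\hat\mu_k\|\gamma)$.

Next, group the observations into $2N$ disjoint pairs $u=(x,y,\tilde x,\tilde y)$, where $N=\lfloor n/4\rfloor$. Let $P$ be the law of a pair, and let $\mathbb P_1,\mathbb P_2$ be the empirical measures of the first and last $N$ pairs. With $\varphi_\sigma(z)=E\varphi(\rho z+\sigma\eta)$, define
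$$\phi_k(u)=\frac{\varphi_\sigma(g_k(x^{(k)}))-\varphi_\sigma(g_k(\tilde x^{(k)}))}{2\sqrt L},\qquad \psi(u)=\varphi(y)-\varphi(\tilde y).$$
These features are centered, and $\|\phi_k\|\le1$ by (1). Stack them as $\Phi=(\phi_1,\dots,\phi_K)$. Let $\Psi$ be the operator $\Phi\otimes\Phi$ with its diagonal blocks set to zero, and put
$$A=P\Psi,\qquad W=\mathbb P_1\Psi,\qquad f(u)=\langle W,\Psi(u)\rangle .$$
All of these depend on $g$. By (1),
$$\mathcal U(g^\sigma)=L\|P(\Phi\otimes\psi)\|_2^2,\qquad \mathcal C(g^\sigma)=2L^2\|A\|_2^2. \tag{3}$$

We estimate the utility by $\hat{\mathcal U}(g)=L\|\mathbb P_1(\Phi\otimes\psi)\|_2^2$. The corrected independence penalty is
$$\hat R(g)=\mathbb P_2f+\frac7{\sqrt K}\,\mathbb P_2f^2+\|W\|_{\rm op}^2 .$$
Its first term is unbiased for $\|A\|_2^2$. The other two penalize encoders for which this estimate is unreliable. All three are functions of inner products of features, which (1) expresses through smoothed distances.

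**Algorithm 1 (corrected DeepSuM).**

1. Find a minimizer $\tilde g$ over $\mathbf G$ of $\hat F(g)=-\hat{\mathcal U}(g)+L^3\{\hat{\mathcal D}(g)+\hat R(g)\}$.
2. Put $b=(1+(S/n)^{1/3})^2$ if $K^3S\le n$, and $b=1$ otherwise.
3. Output $\hat g=b\,\tilde g^\sigma$.

The multiplier $L^3$ is used only in training. The risk is always evaluated with the original $\lambda_k$ and $\xi_{kl}$.

## 3 Theoretical Properties

### 3.1 Convergence of the Corrected Algorithm

We first show that the corrected penalty controls the true cross-modal dependence.

**Theorem 1.** Let $n\ge4$ and $K^{3/2}S\le n$. There is an absolute constant $C$ such that, for every law of $X$, with probability at least $1-Cn^{-3}$,
$$\|A\|_2^2\le2\hat R(g)+CL^4\,\frac{K^{3/2}S}{n}\qquad\text{for all }g\in\mathbf G .$$

The excess risk bound needs two assumptions.

**Assumption 1.** The deterministic encoder $g^*$ satisfies $g^*(X)\sim N(0,I)$. Moreover $d_k\le d$ for all $k$, and $|Y|\le C_0$.

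**Assumption 2.** Each $\mathbf G_k$ contains a map $g_k^\circ$ with $E|g_k^\circ(X^{(k)})-g_k^*(X^{(k)})|^2\le\delta^2$.

Assumption 1 uses only the second half of (2), and the modalities may otherwise be arbitrarily dependent. We omit the compact support and density ratio conditions of Gao et al. (2025). Some change is necessary here: a Lipschitz map on a compact set is bounded, so its law is not normal and its density ratio vanishes in the tails.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $K^{3/2}S\le n$, and
$$K^{3/4}\delta+(K/n)^{2/(2+d)}\le\sigma^2\le1/4. \tag{4}$$
There are $C$ and $n_0$, depending only on $(d,C_0,\lambda,\xi)$, such that for $n\ge n_0$,
$$E\big[F(\hat g)-F(g^*)\big]_+\le CL^{d+7}\left[\min\Big\{K\Big(\frac Sn\Big)^{2/3},\sqrt{\frac{KS}n}\Big\}+\frac{K^{3/2}S}n+\sigma^2\right].$$

The first term comes from estimating the utility, the second from the independence penalty, and the third from approximation and smoothing. If $\hat R$ is replaced by the uncorrected plug-in penalty $\|W\|_2^2$, the same proof gives $K^2S/n$ as the second term (see the end of Appendix C). The correction thus extends the guarantee from about $n^{1/2}$ modalities to about $n^{2/3}$.

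### 3.2 Neural Network Encoders

We now choose the classes $\mathbf G_k$ for two kinds of target. In this subsection constants may also depend on $p$, $B$, $\beta$ and the architecture.

**Corollary 1.** Suppose Assumption 1 holds, and that $p_k\le p$ and $E\exp(|X^{(k)}|/B)\le2$ for all $k$. In each case below, classes of ReLU networks and a value of $\sigma$ can be chosen so that Algorithm 1 has the stated property.

(a) Suppose each $g_k^*$ is a ReLU network of a fixed architecture with weights in $[-B,B]$. Then $\hat g$ is consistent whenever $K\le n^{2/3}/L^{C}$.

(b) Suppose the $\beta$-Hölder norm of $g_k^*$ on $[-R,R]^{p_k}$ is at most $BR$ for all $R\ge1$. If $K\le n^\vartheta$ for a fixed $\vartheta<\frac23\cdot\frac{2\beta}{2\beta+p}$, then for large $n$,
$$E\big[F(\hat g)-F(g^*)\big]_+\le L^C\big\{K^{3/4}n^{-\beta/(2\beta+p)}+(K/n)^{2/(2+d)}\big\}\to0 .$$

The case $\beta=1$ covers Lipschitz targets, which is the smoothness assumed by Gao et al. (2025).

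### 3.3 Linear Case

The dependence on $K$ in Theorem 2 is unavoidable already for very simple targets. Consider all pairs consisting of a law of $(X,Y)$ and an encoder $g^*$ such that:

- $Y\in\{-1,1\}$ and $X^{(k)}\in\mathbb R^d\times\mathbb R^d$;
- each $g_k^*$ is the projection on one of the two blocks;
- condition (2) holds.

Take $\lambda_k=\lambda>0$ and $\xi_{kl}=\xi>0$, and define
$$\mathcal M_d(n,K)=\inf_{\hat g}\ \sup\ E[F(\hat g)-F(g^*)].$$
The supremum is over these pairs. The infimum is over all estimators, which may return nonlinear or randomized encoders.

**Theorem 3.** With constants depending only on $(d,\lambda,\xi)$:

(i) $\mathcal M_d(n,K)\ge c\min\{1,K^{3/2}/n\}$ for every $d$ and all $n,K\ge C$.

(ii) $\mathcal M_1(n,K)\ge c\min\{Kn^{-2/3},\sqrt{K/n}\}$ for all $1\le K\le n$.

Combining the upper and lower bounds gives the threshold and the minimax rate.

**Corollary 2.** For every $d$, uniform consistency over this class is possible if $K\le n^{2/3}/L^C$, and impossible if $K/n^{2/3}$ stays bounded away from zero. For $d=1$, large $n$ and every $K$,
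$$c\,r_{n,K}\le\mathcal M_1(n,K)\le L^C r_{n,K},\qquad
r_{n,K}=\begin{cases}Kn^{-2/3},&K\le n^{1/3},\\ \sqrt{K/n},&n^{1/3}<K\le n^{1/2},\\ K^{3/2}/n,&n^{1/2}<K\le n^{2/3},\\ 1,&K>n^{2/3}.\end{cases}$$

The construction behind part (i) explains the exponent. A hidden half of the modalities have pairwise correlations with random signs and squared size about $1/(n\sqrt K)$. This is too weak for the data to reveal which half it is. Summed over all pairs, it still produces a penalty of order $K^{3/2}/n$.

## 4 Conclusion and Discussion

We have replaced consistency for a fixed number of modalities by a bound that is explicit in $n$ and $K$. Up to logarithmic factors, $n^{2/3}$ is the largest number of modalities for which the excess risk can vanish uniformly.

Several questions remain. First, our estimator is a modified one, and we do not know whether the uncorrected criterion reaches the same threshold. As in Gao et al. (2025), the analysis concerns a global minimizer and does not cover gradient training. Second, we do not claim that the Hölder exponents in Corollary 1(b) or the smoothing term are optimal. Third, the lower bound in Theorem 3(i) uses the joint sufficiency in (2). Requiring each $g_k^*$ to be sufficient for its own modality gives a smaller model, to which our upper bound applies but whose threshold may be larger. Finally, the results concern the objective $F$. They do not assert that a small excess risk implies approximate sufficiency.

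## Appendix A: Preliminary Results

**Lemma 1.** Let $\mathbb P$ be the empirical measure of $N$ independent draws from $P$, let $h$ be bounded, and let $x\ge1$.

(a) With probability at least $1-4e^{-x}$, $\ |(\mathbb P-P)h|\le6\sqrt{x(P+\mathbb P)h^2/N}$.

(b) If $h\le s$ with $s>0$, then with probability at least $1-e^{-x}$, $\ Ph\le\mathbb Ph+\mathbb Ph^2/(2s)+2sx/N$.

*Proof.* (a) Let $\mathbb P'$ be an independent copy of $\mathbb P$. By symmetry and Hoeffding's inequality,
$$|(\mathbb P-\mathbb P')h|\le2\sqrt{x(\mathbb P+\mathbb P')h^2/N}$$
except with probability $2e^{-x}$. With probability at least $1/2$, independently of $\mathbb P$, both $|(\mathbb P'-P)h|\le2\sqrt{Ph^2/N}$ and $\mathbb P'h^2\le4Ph^2$. On that event, failure of (a) implies failure of the display.

(b) For $v\le1/2$ we have $e^{-v-v^2}\le1-v$. With $v=h/(2s)$ this gives $E\exp\{N(Pv-\mathbb Pv-\mathbb Pv^2)\}\le1$. Apply Markov's inequality. ∎

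Write $\Sigma=P(\Phi\otimes\Phi)$. Since $\|\phi_k\|\le1$,
$$\|\Sigma\|_{\rm op}\le1+\|A\|_2,\qquad \|\mathbb P_1(\Phi\otimes\Phi)\|_{\rm op}\le1+\|W\|_{\rm op},\qquad \|\Sigma\|_2^2\le K+\|A\|_2^2. \tag{5}$$
For a Hilbert-valued $\zeta$, the Cauchy–Schwarz inequality applied to each coordinate of $\zeta$ gives
$$\|P(\Phi\otimes\zeta)\|_2^2\le\|\Sigma\|_{\rm op}\,P\|\zeta\|^2. \tag{6}$$
The definition of $\varphi$ gives
$$\|\varphi_\sigma(z)-\varphi_\sigma(z')\|^2\le|z-z'|^2\int|\omega|^2e^{-\sigma^2|\omega|^2}d\varpi\le C|z-z'|^2/\sigma. \tag{7}$$

We also use the transport inequality of Talagrand (1996). If $Z\in\mathbb R^d$ has divergence $D$ from $\gamma$, it can be coupled with $\tilde Z\sim\gamma$ so that
$$E|Z-\tilde Z|^2\le2D,\qquad\text{and hence}\qquad (E|Z|^2)^{1/2}\le\sqrt d+\sqrt{2D}. \tag{8}$$

## Appendix B: Proof of Theorem 1

Put $\epsilon=K^{3/2}S/n\le1$ and $a=\|W\|_{\rm op}$. Note that $a\le K$ and $\log K\le S$.

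**Step 1: sampling modalities.** Let $M$ be either $A$ or $W$. Define the symmetric $K\times K$ matrix $w(u)$ by $w_{kl}=\langle\phi_k,M_{kl}\phi_l\rangle$. Then $\langle M,\Psi\rangle=\mathbf 1^\top w\mathbf 1$, and
$$|\mathbf 1^\top w\mathbf 1|\le\sqrt K\,|w\mathbf 1|,\qquad |w\mathbf 1|\le\|M\Phi\|\le\sqrt K\|M\|_{\rm op},\qquad \|w\|_2\le\min\{\|M\|_2,\sqrt K\|M\|_{\rm op}\}. \tag{9}$$
For the last bound, $v^\top wv$ is the quadratic form of $M$ at the vector $(v_k\phi_k)_k$, whose norm is at most $|v|$. Hence $\|w\|_{\rm op}\le\|M\|_{\rm op}$.

Draw $k_1,\dots,k_m,l_1,\dots,l_m$ independently and uniformly from $\{1,\dots,K\}$. We call
$$h(u)=(K/m)^2\sum_{i,j\le m}w_{k_il_j}(u)$$
a *sketch of size $m$*. Write $E_*$ and $\mathrm{Var}_*$ for moments over these indices. Two summands are independent unless they share $i$ or $j$. Therefore
$$E_*h=\langle M,\Psi\rangle,\qquad \mathrm{Var}_*h\le2(K/m)|w\mathbf 1|^2+(K/m)^2\|w\|_2^2. \tag{10}$$

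The block $M_{kl}$ depends on $g$ only through $(g_k,g_l)$. So, as $g$ and the indices vary, there are at most $(Ke^S)^{2m}\le e^{4mS}$ sketches of size $m$. For $M=W$, this count is conditional on the first $N$ pairs.

**Step 2: the first half of the sample.** Take $M=A$ and $m=\lceil\sqrt K\rceil$. By (9) and (10), $E_*h^2\le3K\|A\Phi\|^2+K\|A\|_2^2$. By (5),
$$E_*(P+\mathbb P_1)h^2\le CK\|A\|_2^2\,(1+\|A\|_2+a).$$
Apply Lemma 1(a) to all sketches with $x=4mS+3L$, and average over the indices using Jensen's inequality. With probability at least $1-4n^{-3}$, for all $g$,
$$\big|\langle A,W\rangle-\|A\|_2^2\big|=|E_*(\mathbb P_1-P)h|\le C\|A\|_2\sqrt{\epsilon(1+\|A\|_2+a)} .$$
The right side is at most $\frac14\|A\|_2^2+C\epsilon(1+\|A\|_2+a)$, which is at most $\frac12\|A\|_2^2+\frac12a^2+C\epsilon$. Since $\langle A,W\rangle=Pf$,
$$\tfrac12\|A\|_2^2\le Pf+\tfrac12a^2+C\epsilon. \tag{11}$$

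**Step 3: moderate values of $f$.** From now on, condition on the first $N$ pairs. Let $s_0$ be the smallest power of two that is at least $\sqrt K(1+a)$. Apply Lemma 1(b) to $\min(f,2s_0)$ for each of the at most $e^{KS}$ encoders. With probability at least $1-n^{-3}$, for all $g$,
$$P\min(f,2s_0)\le\mathbb P_2f+\mathbb P_2f^2/(4s_0)+Cs_0KS/n. \tag{12}$$

**Step 4: large values of $f$.** By (9), $|f|\le Ka\le\sqrt Ks_0$. Put $s_j=2^js_0$ for the at most $CL$ integers $j\ge0$ with $2^j\le\sqrt K$. Then
$$P(f-2s_0)_+\le\sum_j2s_j\,P(f>2s_j). \tag{13}$$

Fix $j$, and take $M=W$ and $m=\lceil96K2^{-j}\rceil$. By (9) and (10), at every $u$,
$$\mathrm{Var}_*h\le Ka^2(2K/m+K^2/m^2)\le s_j^2/32 .$$
A sketch therefore misses $f(u)$ by more than $s_j/2$ with probability at most $1/8$. The median of $q=2\lceil\log_2n\rceil+1$ independent sketches does so with probability at most $2^q8^{-q/2}\le1/n$. Let $\mathcal B$ be the set where this median exceeds $3s_j/2$. Then
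$$P(f>2s_j)\le E_*P(\mathcal B)+1/n,\qquad E_*\mathbb P_2(\mathcal B)\le\mathbb P_2(f>s_j)+1/n .$$

As $g$ varies, $s_j$ ranges over powers of two in $[1,4K^2]$. Hence there are at most $CLe^{4qmS}$ possible sets $\mathcal B$. Apply Lemma 1(b) to their indicators. With probability at least $1-n^{-4}$, all of them satisfy $P(\mathcal B)\le\frac32\mathbb P_2(\mathcal B)+CLKS2^{-j}/n$. Averaging over the indices gives, for all $g$,
$$P(f>2s_j)\le\tfrac32\,\mathbb P_2f^2/s_j^2+CLKS2^{-j}/n .$$
Take a union bound over $j$ and insert this in (13):
$$P(f-2s_0)_+\le6\,\mathbb P_2f^2/s_0+CL^2s_0KS/n .$$

Finally, add (12) and use $\sqrt K\le s_0\le2\sqrt K(1+a)$. This gives
$$Pf\le\mathbb P_2f+\frac7{\sqrt K}\mathbb P_2f^2+CL^2(1+a)\epsilon\le\mathbb P_2f+\frac7{\sqrt K}\mathbb P_2f^2+\tfrac12a^2+CL^4\epsilon .$$
Together with (11), this proves the theorem. ∎

## Appendix C: Proof of Theorem 2 and Corollary 1

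We treat the three parts of the criterion in turn, under the hypotheses of Theorem 2.

**Lemma 2.** At $g=g^\circ$, we have $\|A\|_2^2\le C\sigma^2$ and $E\hat R(g^\circ)\le C(\sigma^2+K^{3/2}/n)$.

*Proof.* Project each $g_k^*$ on the ball of radius $L$. This does not increase its distance from $g_k^\circ$. Let $\bar\Phi$ be the features of the projected encoder. By Assumption 1 its blocks are independent, so $\bar\Sigma=P(\bar\Phi\otimes\bar\Phi)$ is block diagonal with operator norm at most one.

Put $\Delta=\Phi-\bar\Phi$. By (7) and (4),
$$\nu:=P\|\Delta\|^2\le CK\delta^2/\sigma\le C\sigma^2/\sqrt K .$$
By (6), $\|A\|_2\le\|\Sigma-\bar\Sigma\|_2\le2\sqrt\nu+\nu$. Thus $E\,\mathbb P_2f=\|A\|_2^2\le C\nu$. By (5), also $\|\Sigma\|_{\rm op}\le C$ and $\|\Sigma\|_2^2\le CK$.

For the second term of $\hat R$, let primes denote an independent pair. Then
$$E\,\mathbb P_2f^2\le P\langle A,\Psi\rangle^2+N^{-1}E\langle\Psi,\Psi'\rangle^2 .$$
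By (9), $P\langle A,\Psi\rangle^2\le K\|\Sigma\|_{\rm op}\|A\|_2^2\le CK\nu$.

Let $\kappa=\langle\Phi,\Phi'\rangle$ and $\bar\kappa=\langle\bar\Phi,\bar\Phi'\rangle$. Since $\langle\Psi,\Psi'\rangle=\kappa^2-\sum_k\langle\phi_k,\phi_k'\rangle^2$, its square is at most $\kappa^4+K^2$. The variable $\bar\kappa$ is a sum of $K$ independent centered terms bounded by one, so $E\bar\kappa^4\le3K^2$. The difference $\kappa-\bar\kappa=\langle\Delta,\Phi'\rangle+\langle\bar\Phi,\Delta'\rangle$ is bounded by $2K$ and has second moment at most $C\nu$. Hence $E\kappa^4\le CK^2$, and
$$K^{-1/2}E\,\mathbb P_2f^2\le C(\sigma^2+K^{3/2}/n).$$

For the third term, put $T=\Psi-A$, so that $\|T\|_2\le2K$. We have $\Psi^2\preceq2K\,\Phi\otimes\Phi+2\,\mathrm{diag}(\phi_k\otimes\phi_k)$ and $0\preceq PT^2\preceq P\Psi^2$. It follows that $\|PT^2\|_2\le4K\|\Sigma\|_2$. Expanding the fourth power and using $\mathrm{tr}(TT'TT')\le\mathrm{tr}(T^2T'^2)$ gives
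$$E\,\mathrm{tr}(W-A)^4\le N^{-3}P\,\mathrm{tr}\,T^4+3N^{-2}\|PT^2\|_2^2\le CK^3/n^2 .$$
Therefore $E\|W\|_{\rm op}^2\le C(\nu+K^{3/2}/n)$. ∎

**Lemma 3.** We have $\mathcal U(g^*)\le C$ and $\mathcal U((g^\circ)^\sigma)\ge\mathcal U(g^*)-C\sigma^2$. The first bound needs only Assumption 1.

*Proof.* Put $\chi=\varphi(Y)-E\varphi(Y)$, so that $\|\chi\|^2\le4C_0$. Let $Z_k^*=g_k^*(X^{(k)})$, $\chi_k=E[\chi\mid Z_k^*]$ and $v_k=E\|\chi_k\|^2$. The $Z_k^*$ are independent, so the $\chi_k$ are projections of $\chi$ on orthogonal subspaces. Hence $\sum_kv_k\le4C_0$. Also $\mathcal V[Z_k^*,Y]=\|E\varphi(Z_k^*)\otimes\chi_k\|_2^2\le Cv_k$, which proves the first bound.

Let $q(\omega)=E[e^{i\langle\omega,Z_k^*\rangle}\chi_k]$. Then $\mathcal V[Z_k^*,Y]=\int\|q\|^2d\varpi$ and
$$\mathcal V[\rho Z_k^*+\sigma\eta_k,Y]=\rho\int\|q\|^2e^{-\sigma^2|\omega|^2/\rho^2}d\varpi .$$
We have $\|q\|^2\le v_k$. Since the normal density is bounded, Plancherel's identity gives $\int\|q\|^2d\omega\le Cv_k$. Using the first bound on $|\omega|\le1$ and the second elsewhere, we get $\int\|q\|^2|\omega|^2d\varpi\le Cv_k$. Smoothing thus lowers the $k$th utility by at most $C\sigma^2v_k$, and the total by at most $C\sigma^2$.

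It remains to replace $g^*$ by $g^\circ$. Let $T^*=E\varphi_\sigma(Z_k^*)\otimes\chi=E\varphi_\sigma(Z_k^*)\otimes\chi_k$ and $T^\circ=E\varphi_\sigma(g_k^\circ(X^{(k)}))\otimes\chi$. By (1), the map $z\mapsto\langle\varphi_\sigma(z'),\varphi_\sigma(z)\rangle$ is 2-Lipschitz. Writing the inner product below as an expectation over two independent observations, we obtain
$$\|T^\circ\|_2^2-\|T^*\|_2^2\ge2\langle T^*,T^\circ-T^*\rangle\ge-C\delta\sqrt{v_k}.$$
These losses sum to at most $C\sqrt K\delta\le C\sigma^2$. ∎

**Lemma 4.** For all $g\in\mathbf G$, $\mathcal D(g^\sigma)\le CKL^2$. With probability at least $1-n^{-3}$,
$$\mathcal D(g^\sigma)\le CL^2\{\hat{\mathcal D}(g)+KS/n\}\qquad\text{for all }g\in\mathbf G .$$
Moreover $E\hat{\mathcal D}(g^\circ)\le CL^d\sigma^2$.

*Proof.* Fix $k$ and $g_k$. Let $q=d\mu_k/d\gamma$ and $H^2=\int(\sqrt q-1)^2d\gamma$. The density of $N(\rho z,\sigma^2I)$ with respect to $\gamma$ is at most $\sigma^{-d}e^{|z|^2/2}$. Since $\sigma\ge n^{-1/3}$, we get $\log q\le CL^2$, which proves the first claim. The elementary inequality $x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2$ then gives $\mathrm{KL}(\mu_k\|\gamma)\le CL^2H^2$.

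Next, $\mathrm{KL}(\hat\mu_k\|\gamma)\ge\int\log q\,d\hat\mu_k$. By Jensen's inequality,
$$E\exp\Big(-\frac n2\int\log q\,d\hat\mu_k\Big)\le\Big(\int\sqrt q\,d\gamma\Big)^n\le e^{-nH^2/2}.$$
Markov's inequality and a union bound over $(k,g_k)$ give $H^2\le\mathrm{KL}(\hat\mu_k\|\gamma)+CS/n$ with the stated probability. This proves the second claim.

At $g^\circ$ we have $E\,\mathrm{KL}(\hat\mu_k\|\gamma)=\mathrm{KL}(\mu_k\|\gamma)+E\,\mathrm{KL}(\hat\mu_k\|\mu_k)$. Since $\gamma$ is the mixture of the laws $N(\rho Z_k^*,\sigma^2I)$, joint convexity bounds the first term by $\delta^2/(2\sigma^2)$. Let $p_\sigma$ be the $N(0,\sigma^2I)$ density. Bounding the second term by the $\chi^2$-divergence gives
$$E\,\mathrm{KL}(\hat\mu_k\|\mu_k)\le\frac1n\int\sup_{|z|\le L}p_\sigma(y-z)\,dy\le\frac{C(L/\sigma)^d}n .$$
Sum over $k$ and use (4). ∎

**Proof of Theorem 2.** Let $\epsilon=K^{3/2}S/n$. Apply the bounded differences inequality to $\|(\mathbb P_1-P)(\phi_k\otimes\psi)\|_2$, whose mean is at most $C/\sqrt n$, and take a union bound over $(k,g_k)$. With probability at least $1-n^{-3}$,
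$$\|(\mathbb P_1-P)(\Phi\otimes\psi)\|_2^2\le CKS/n\qquad\text{for all }g .$$
For $t\in(0,1]$, each of $\hat{\mathcal U}(g)$ and $\mathcal U(g^\sigma)$ is then at most $1+t$ times the other, plus $CLKS/(nt)$.

Work on the event where this bound, Theorem 1 and Lemma 4 all hold. Let $\mathcal U,\mathcal D,\mathcal C$ be evaluated at $\tilde g^\sigma$. By (3),
$$L^3\{\hat{\mathcal D}(\tilde g)+\hat R(\tilde g)\}\ge cL(\mathcal D+\mathcal C)-CL^7\epsilon .$$
Multiply $\hat F(\tilde g)\le\hat F(g^\circ)$ by $1+t$ and use Lemma 3. We obtain
$$\mathcal U(g^*)-(1+t)^2\mathcal U+cL(\mathcal D+\mathcal C)\le Q, \tag{14}$$
where
$$Q=CL^7\{\epsilon+\sigma^2+KS/(nt)\}+2L^3\{\hat{\mathcal D}(g^\circ)+\hat R(g^\circ)_+\}.$$
We have $\hat R\ge-CL^4\epsilon$ on our event, and $\hat R\ge-\sqrt K$ always. So $E\hat R(g^\circ)_+\le E\hat R(g^\circ)+CL^4\epsilon$. Lemmas 2 and 4 now give
$$EQ\le CL^{d+7}\{\epsilon+\sigma^2+KS/(nt)\}.$$

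Suppose first that $K^3S>n$, so that $b=1$. Take $t=\sqrt{KS/n}$. By (3), (5) and (6), $\mathcal U\le C(L+\sqrt{\mathcal C})$. Hence $\{(1+t)^2-1\}\mathcal U\le CLt+\mathcal C$. For $n\ge n_0$, (14) yields
$$F(\hat g)-F(g^*)\le Q+CLt .$$

Suppose instead that $K^3S\le n$. Take $t=(S/n)^{1/3}$, so that $b=(1+t)^2\le4$. Dilation by $b$ multiplies $\mathcal U$ by $b$ and $\mathcal C$ by $b^2$. It changes $D_k$ into
$$D_k+\frac{b^2-1}2\,(E|Z_k|^2-d_k)+d_k\Big(\frac{b^2-1}2-\log b\Big),$$
which is at most $C(D_k+t^2)$ by (8). For $n\ge n_0$, (14) yields
$$F(\hat g)-F(g^*)\le Q+CKt^2 .$$

In each case the terms involving $t$ give the minimum in the theorem. The complement of our event has probability at most $Cn^{-3}$, and the excess risk is always at most $CL^2K^2$. Its contribution is absorbed in the bound. ∎

For the plug-in penalty mentioned after Theorem 2, bounded differences applied to each block give $\|W-A\|_2^2\le CK^2S/n$ for all $g$, with probability at least $1-n^{-3}$. At $g^\circ$ we have $E\|W\|_2^2\le\|A\|_2^2+K^2/N$. These facts replace Theorem 1 and the bound on $E\hat R(g^\circ)$, and the proof goes through with $\epsilon=K^2S/n$.

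**Proof of Corollary 1.** Clip every output coordinate to $[-L/\sqrt d,L/\sqrt d]$, which a ReLU layer can do. Since $g_k^*(X^{(k)})$ is normal, this adds $o(1/n)$ to the $L^2$ approximation error.

(a) Round the weights to a grid of mesh $n^{-2}$. This changes the network at $x$ by at most $Cn^{-2}(1+|x|)$. So we may take $\delta=1/n$ and $S=CL$.

(b) On the unit cube in dimension at most $p$, a $\beta$-Hölder ball of radius $B'$ has a uniform $\delta$-net of log-cardinality at most $C(B'/\delta)^{p/\beta}$ (Kolmogorov and Tikhomirov, 1959). Apply this after rescaling $[-L^2,L^2]^{p_k}$, and replace each net element by a ReLU network uniformly close to it on this cube. By the tail condition, the complement of the cube adds $o(1/n)$ to the error. So we may take $\delta=n^{-\beta/(2\beta+p)}$ and $S=L^Cn\delta^2$.

In both cases, apply Theorem 2 with equality on the left of (4). ∎

## Appendix D: Proof of Theorem 3 and Corollary 2

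### D.1 Part (i)

**Step 1: the distributions.** Let $J=\min\{K-3,\lfloor n^{2/3}\rfloor\}$. For a small constant $\alpha>0$, put
$$r^2=\frac{\alpha}{n\sqrt J},\qquad \theta^2=\frac{\alpha^2\sqrt J}n .$$
Draw $\tau$ uniformly from $\{0,1\}^J$. Independently, draw $\Xi$ uniformly from the symmetric $J\times J$ matrices with zero diagonal, off-diagonal entries $\pm1$, and $\|\Xi\|_{\rm op}\le C_1\sqrt J$. For an absolute constant $C_1$, at least half of all such sign matrices satisfy the norm bound (Vershynin, 2018, Section 4.4).

Index coordinates by $0,\dots,J$. Let $\Sigma_0$ have unit diagonal, entries $\theta$ in positions $(0,k)$ and $(k,0)$ for $k\ge1$, and zeros elsewhere. Let $R_{kl}=r\tau_k\tau_l\Xi_{kl}$ for $k,l\ge1$, with zeros in row and column $0$. For small $\alpha$, the spectrum of $\Sigma_0$ lies in $[1/2,3/2]$ and $\|R\|_{\rm op}\le1/8$.

Let $(Y,U_1,\dots,U_J)$ be the signs of a $N(0,\Sigma_0+R)$ vector. Given these signs, draw the $X^{(k)}$, $k\le J$, independently from $N(0,I_{2d})$ conditioned on the first coordinate having sign $U_k$. The other modalities are independent standard normal vectors.

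Let $g_k^*$ select the second block if $k\le J$ and $\tau_k=1$, and the first block otherwise. The signs $U_k$ with $\tau_k=0$ are independent, so $g^*(X)\sim N(0,I)$. Sufficiency is arranged in Step 4.

**Step 2: the data say little about $\tau$.** Let $\mathcal I$ be the mutual information between $\tau$ and the data. Let $Q_\tau$ be the law of the $n$ underlying normal vectors, averaged over $\Xi$, and let $Q_0=N(0,\Sigma_0)^{\otimes n}$. Put $\tilde R=\Sigma_0^{-1/2}R\Sigma_0^{-1/2}$. Let primes refer to an independent copy $\Xi'$ with the same $\tau$. Data processing, Jensen's inequality and a Gaussian integral give
$$\mathcal I\le\max_\tau\mathrm{KL}(Q_\tau\|Q_0)\le\max_\tau\log\int\Big(\frac{dQ_\tau}{dQ_0}\Big)^2dQ_0=\max_\tau\log E\det(I-\tilde R\tilde R')^{-n/2}.$$
Since $\|\tilde R\tilde R'\|_{\rm op}\le1/16$, the power series of the logarithm gives
$$-\log\det(I-\tilde R\tilde R')\le\mathrm{tr}(\tilde R\tilde R')+\|\tilde R\tilde R'\|_2^2 .$$
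The last term satisfies $n\|\tilde R\tilde R'\|_2^2\le CnJ^3r^4\le C\alpha^2J$.

The trace equals $\langle\Sigma_0^{-1}R\Sigma_0^{-1},R'\rangle$, which is linear in $\Xi'$, and $\|\Sigma_0^{-1}R\Sigma_0^{-1}\|_2\le4Jr$. Removing the norm restriction on $\Xi'$ costs at most a factor two and makes its upper entries independent. Using $\cosh x\le e^{x^2/2}$,
$$E\exp\{\tfrac n2\,\mathrm{tr}(\tilde R\tilde R')\}\le2\exp(Cn^2J^2r^4)=2\exp(C\alpha^2J).$$
Hence
$$\mathcal I\le\log2+C\alpha^2J. \tag{15}$$

**Step 3: the risk of any estimator.** We may assume that all divergences $D_k$ of $\hat g$ are finite. For $k\le J$, put $e_k=\|E[\varphi(Z_k)U_k]\|^2$, with the expectation over a fresh observation. The law of $X^{(k)}$ is always $N(0,I_{2d})$, so $e_k$ depends only on the fitted encoder. Let $e^*$ be its value for the projection on the first block. Then $e^*>0$, because that block is not independent of $U_k$.

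Put $\bar r=\frac2\pi\arcsin r$ and $\bar\theta=\frac2\pi\arcsin\theta$. These are the correlations of the corresponding signs, and are comparable to $r$ and $\theta$. Given the signs, the $Z_k$ are independent, and the conditional mean of $\varphi(Z_k)$ is $E\varphi(Z_k)+U_kE[\varphi(Z_k)U_k]$. Also $\varphi(Y)-E\varphi(Y)$ is $Y$ times a unit vector. By (1),
$$\mathcal V[Z_k,Y]=\bar\theta^2e_k,\qquad \mathcal V[Z_k,Z_l]=\bar r^2\tau_k\tau_le_ke_l .$$

By (8), $e_k\le2E|Z_k|\le b_0+D_k$, where $b_0=2\sqrt d+2$. Put $\bar e_k=\min(e_k,b_0)$. For small $\alpha$ we have $\bar\theta^2\le\lambda$, so $-\bar\theta^2e_k+\lambda D_k\ge-\bar\theta^2\bar e_k$. Modalities beyond $J$ have zero utility and nonnegative penalties. With $x=\sum_{k\le J}\tau_k\bar e_k$, it follows that
$$F(\hat g)-F(g^*)\ge\Lambda:=\bar\theta^2\sum_{k\le J}\{(1-\tau_k)e^*-\bar e_k\}+\frac{\xi\bar r^2}2(x^2-Jb_0^2). \tag{16}$$

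Write $\sum_k\bar e_k=2x+\sum_k(1-2\tau_k)\bar e_k$. For fixed $\bar e$ and uniform $\tau$, the last sum is sub-Gaussian with variance proxy $Jb_0^2$. The Donsker–Varadhan inequality therefore bounds its mean under the joint law by $b_0\sqrt{2J\mathcal I}$. Also $-2\bar\theta^2x+\xi\bar r^2x^2/2\ge-2\bar\theta^4/(\xi\bar r^2)$. Thus
$$E\Lambda\ge J\bar\theta^2\left[\frac{e^*}2-b_0\sqrt{\frac{2\mathcal I}J}-\frac{2\bar\theta^2}{\xi J\bar r^2}-\frac{\xi b_0^2\bar r^2}{2\bar\theta^2}\right].$$
By (15), the bracket is at least $e^*/2-C\alpha-C/\sqrt J-C/(\alpha J)$. Fix $\alpha$ small, and then require $J$ to exceed a large constant. We obtain
$$E\Lambda\ge cJ^{3/2}/n\ge c\min\{1,K^{3/2}/n\}.$$

**Step 4: making the target sufficient.** Let $V_1,V_2,V_3$ be the uniform variables obtained by applying the normal distribution function to the first coordinates of modalities $J+1,J+2,J+3$. For $\zeta\in[0,1)^{M_0}$, put
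$$V=\zeta_{\lceil M_0V_1\rceil}+V_2+V_3\pmod 1 .$$
Then $V$ is uniform, and it is independent of each of the three modalities taken singly.

Now generate the signs as follows. Draw $U^0=(U_k)_{\tau_k=0}$ independently of these three modalities. Set $Y=1$ exactly when $V\le\Pr(Y=1\mid U^0)$. Draw the remaining $U_k$ from their conditional law given $(U^0,Y)$. Both conditional laws are those of Step 1, and the $X^{(k)}$, $k\le J$, are then drawn as before.

The law of $(Y,X^{(1)},\dots,X^{(J)})$ is unchanged, and every other modality is still independent of $Y$. So (16) still holds. The vector $g^*(X)$ is still standard normal, and $Y$ is now a function of it. Hence (2) holds for every $(\tau,\Xi,\zeta)$.

Give the entries of $\zeta$ independent uniform priors. If the $n$ observations have distinct values of $\lceil M_0V_1\rceil$, their values of $V$ are independent and uniform given the three modalities. The joint law of $\tau$ and the data is therefore within total variation distance $n^2/M_0$ of that in Step 1. Since $\Lambda$ is bounded uniformly in $M_0$, letting $M_0\to\infty$ proves part (i). ∎

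### D.2 Part (ii)

Label the four quartile intervals of $N(0,1)$, from left to right, by $(-,-)$, $(-,+)$, $(+,-)$, $(+,+)$. Let $U_k,U_k'$ be independent uniform signs. Given the signs, draw all coordinates of the modalities $X^{(k)}=(X_k^+,X_k^-)$ independently, with $X_k^\pm$ standard normal restricted to the interval labelled $(U_k,\pm U_k')$.

For $s\in\{-1,1\}^K$ and a small constant $\alpha$, let
$$E[Y\mid X]=\tfrac12\sin\sum_k(\alpha_1U_k+\alpha_2s_kU_k'),\qquad \alpha_1=\alpha\min\{K^{-1/2},n^{-1/6}\},\quad \alpha_2=\alpha^2n^{-1/2}.$$
The encoder with $g_k^*(X^{(k)})=X_k^{s_k}$ satisfies (2). Averaging over the other signs gives
$$E[Y\mid X^{(k)}]=\theta_1U_k+s_k\theta_2U_k',\qquad \theta_j=\tfrac12(\cos\alpha_1\cos\alpha_2)^K\tan\alpha_j .$$
Since $K\le n$, each $\theta_j$ is comparable to $\alpha_j$. Moreover $\theta_2\le C\alpha\theta_1$ and $\theta_1^3\le C\alpha\theta_2$.

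Fix $k$ and put $m_\pm=\theta_1U_k\pm\theta_2U_k'$. By (1), the utility of a representation $Z$ under $s_k=\pm1$ is
$$v_\pm(Z)=-E\big[|Z-Z''|\,m_\pm m_\pm''\big]=2\int\big(E[m_\pm1\{Z>x\}]\big)^2dx,$$
where double primes denote an independent copy. Couple $Z_k$ with $\tilde Z_k\sim N(0,1)$ as in (8). The first expression shows that
$$|v_\pm(Z_k)-v_\pm(\tilde Z_k)|\le8\theta_1^2\sqrt{2D_k}\le\lambda D_k+32\theta_1^4/\lambda. \tag{17}$$

The variable $m_\pm$ has a symmetric law and is a nondecreasing function of $X_k^\pm$. Among standard normal $Z$, the choice $Z=X_k^\pm$ therefore maximizes $|E[m_\pm1\{Z>x\}]|$ at every $x$. Write $v^*=v_\pm(X_k^\pm)$, which is the same for both signs. Then
$$\ell_{k,\pm}:=v^*-v_\pm(\tilde Z_k)\ge0 .$$

Put $h_1(x)=E[U_k1\{X_k^+>x\}]$ and $h_2(x)=E[U_k'1\{X_k^+>x\}]$. The function $h_1$ is the smaller of the two normal tail probabilities at $x$. The function $h_2$ is continuous, nonnegative and not identically zero. Any uniform sign $U$ satisfies $|E[U1\{\tilde Z_k>x\}]|\le h_1(x)$. Consequently
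$$v^*\ge2\theta_1^2\int h_1^2+4\theta_1\theta_2\int h_1h_2,\qquad \frac{v_+(\tilde Z_k)+v_-(\tilde Z_k)}2\le2(\theta_1^2+\theta_2^2)\int h_1^2 .$$
For small $\alpha$, this gives $\ell_{k,+}+\ell_{k,-}\ge c\theta_1\theta_2$ with an absolute constant $c$.

The law of $X$ does not depend on $s$, so $\ell_{k,\pm}$ depend only on the fitted encoder. Changing $s_k$ changes $E[Y\mid X]$ by at most $\alpha_2$. The two laws of the sample thus have divergence at most $\frac43n\alpha_2^2=\frac43\alpha^4$, and total variation distance at most $1/2$ by Pinsker's inequality. Under the uniform prior on $s$, it follows that $E\ell_{k,s_k}\ge c\theta_1\theta_2/4$.

Drop the nonnegative cross-modal penalty and use (17):
$$E[F(\hat g)-F(g^*)]\ge K\big(c\theta_1\theta_2/4-32\theta_1^4/\lambda\big).$$
For small $\alpha$, the right side is at least a positive constant times $\min\{\sqrt{K/n},Kn^{-2/3}\}$. ∎

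### D.3 Proof of Corollary 2

The lower bounds are Theorem 3. For the upper bounds, suppose first that $K^{3/2}L\le n$. Let $\mathbf G_k$ consist of the two clipped projections, and apply Theorem 2 with $S=L$, $\delta=1/n$ and $\sigma^2=2(K/n)^{2/(2+d)}$. This gives the consistency claim for every $d$. For $d=1$ we have $\sigma^2\le2\min\{Kn^{-2/3},\sqrt{K/n}\}$, which gives the rate.

If $K^{3/2}L>n$, output independent standard normal noise for each modality. Its excess risk is $\mathcal U(g^*)$, which is at most $C\le CL\,r_{n,K}$ by Lemma 3. ∎

## References

Cai, T. T. and Z. Ma (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

Chen, Y., Y. Jiao, R. Qiu and Z. Yu (2024). Deep nonlinear sufficient dimension reduction. *Annals of Statistics* 52.

Gao, Z., J. Huang, T. Li and X. Wang (2025). DeepSuM: Deep sufficient modality learning framework. arXiv:2503.01728.

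Ge, Y., S. Wu and J. Huang (2026). Learning deep sufficient representation with privacy guarantee. arXiv:2612.22609.

Huang, J., Y. Jiao, X. Liao, J. Liu and Z. Yu (2024). Deep dimension reduction for supervised representation learning. *IEEE Transactions on Information Theory* 70.

Jiao, Y., P. Wu, J. Z. Yang and P. Zhang (2026). Error analysis of deep learning. arXiv:2611.23321.

Kingma, D. P. and M. Welling (2014). Auto-encoding variational Bayes. *International Conference on Learning Representations*.

Kolmogorov, A. N. and V. M. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14.

Maurer, A. and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *Conference on Learning Theory*.

Ni, Y. and X. Huo (2024). A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051.

Rudelson, M. and R. Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* 61.

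Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *Artificial Intelligence and Statistics*.

Schapire, R. E., Y. Freund, P. Bartlett and W. S. Lee (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics* 26.

Sejdinovic, D., B. Sriperumbudur, A. Gretton and K. Fukumizu (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics* 41.

Székely, G. J., M. L. Rizzo and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics* 35.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yao, S., X. Zhang and X. Shao (2018). Testing mutual independence in high dimension via distance covariance. *Journal of the Royal Statistical Society, Series B* 80.
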